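# Limits of Joint Informativity for Finite-Horizon Gramians under Convex Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data and prior knowledge can determine the solution of a Lyapunov equation, and hence an infinite-horizon Gramian, while leaving quadratically many system parameters unidentified. We determine how much of this advantage survives on a finite horizon. First, for noise-free state data and convex prior knowledge, we give an algebraic necessary and sufficient condition for determining the finite-horizon controllability Gramian. The condition is the same for every horizon. Second, in the same setting, we prove that a controllable system with $m$ inputs can have at most $m(m-1)/2$ unidentified parameters, whatever its order. We also find the exact maximum for every nonzero rank of the data. With one input, determining the Gramian is therefore equivalent to identifying the system, and this equivalence is stable under approximation. Finally, for systems of order at least two, we show that the affine hull principle underlying the infinite-horizon theory holds for a time-weighted Gramian if and only if the weight is exponential.

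## I. INTRODUCTION

One motivation for direct data-driven methods is that a question about a system may require less information than a model of it. Data informativity [1] makes this precise: the available information answers a question if all systems consistent with it give the same answer. This framework has been used to compare direct analysis with identification [2] and to study Lyapunov equations [3]. More recent work incorporates prior knowledge, such as stabilizability [4] or affine constraints on the system matrices [5].

Banno [6] characterized the data-knowledge pairs that determine the solution of $AP+PA^\top=-Q$. His argument rests on an *affine hull principle*: a solution shared by a set of systems is shared by its affine hull. He also showed that the solution may be determined when $A$ is not. This gap can be large. For a stable controllable system of order $n$ and data of rank $r$, as many as $\binom{n-r}{2}$ parameters can remain unidentified, even with one input (Proposition 1 below).

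For stable systems and $Q=BB^\top$, this solution is the infinite-horizon controllability Gramian. Finite-time minimum-energy control and time-limited model reduction [7], [8] instead require

$$\Phi_T(A,Q)=\int_0^T e^{At}Qe^{A^\top t}\,dt .$$

Data-driven methods are available for minimum-energy inputs [9] and finite-horizon Gramians [10], under rank conditions on the data. Whether the infinite-horizon solution identifies a sparse $A$ is studied in [11]. To our knowledge, it was not known which data-knowledge pairs determine $\Phi_T$, or how far they can be from identifying $A$.

This paper answers both questions for convex prior knowledge and positive semidefinite $Q$.

1. We give a finite algebraic test for joint informativity that does not involve $T$ (Theorem 1).
2. If $(A,Q)$ is controllable, $Q$ has rank $m$, and $r\ge1$, the largest possible number of unidentified parameters drops from $\binom{n-r}{2}$ to exactly $\binom{\min\{m-1,\,n-r\}}{2}$ (Theorem 2). With one input, or with two inputs and a nonzero trajectory, no direct method needs less information than identification.

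For controllable single-input systems, we also treat nonconvex semialgebraic priors (Theorem 3) and approximate computation (Theorem 4). Finally, for $n\ge2$, we show that the affine hull principle fails for every time weight that is not exponential (Theorem 5).

Two proof ideas are borrowed. The first is that the graph of a transcendental function contains no algebraic arc, an elementary form of functional transcendence (cf. [12]). The second is the counting of zeros of a logarithmic derivative, as in the Mason–Stothers theorem [13].

Section II formulates the problems, Section III solves them, and Section IV concludes.

**Notation.** *(i) Matrices:* $\Lambda(A)$ is the spectrum of $A$, and $e_i$ is the $i$th unit vector. Norms and diameters refer to the Frobenius norm. Transposition never includes complex conjugation. We write $L_A(P):=AP+PA^\top$, so that $e^{tL_A}(Q)=e^{At}Qe^{A^\top t}$.

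*(ii) Sets:* $\operatorname{aff}$ denotes the affine hull. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. For this purpose $\mathbb C$ is identified with $\mathbb R^2$.

## II. PROBLEM FORMULATION

### A. Time-Weighted Gramians

We treat finite and infinite horizons together. A *weight* is a measurable function $w:[0,\infty)\to[0,\infty)$, not zero almost everywhere, such that

$$\sigma_w:=\sup\Big\{\sigma\in\mathbb R \;\Big|\; \int_0^\infty w(t)e^{\sigma t}dt<\infty\Big\}>-\infty .$$

Its transform $f_w(z):=\int_0^\infty w(t)e^{zt}dt$ is holomorphic for $\operatorname{Re}z<\sigma_w$. On the real part of this domain, $f_w$ is positive and tends to zero as $z\to-\infty$.

Throughout, $Q\succeq0$ is a known nonzero $n\times n$ matrix of rank $m$. On the open set

$$\mathbf A_w:=\{A\in\mathbb R^{n\times n}\mid 2\operatorname{Re}\lambda<\sigma_w\ \text{ for all }\lambda\in\Lambda(A)\},$$

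we define

$$\Phi_w(A,Q):=\int_0^\infty w(t)\,e^{At}Qe^{A^\top t}\,dt. \tag{1}$$

A real analytic function of $t$ that vanishes on a set of positive measure is identically zero. Hence $\Phi_w(A,Q)\succ0$ if and only if $(A,Q)$ is controllable.

For $w\equiv1$, the set $\mathbf A_w$ consists of the Hurwitz matrices, and (1) is the solution $\Phi_\infty(A,Q)$ of $L_A(P)=-Q$. The indicator function of $[0,T]$ gives $\mathbf A_w=\mathbb R^{n\times n}$ and $\Phi_w=\Phi_T$.

**Definition 1.** A weight $w$ is *transcendental* if no nonzero complex polynomial $F$ satisfies $F(z,f_w(z))\equiv0$.

Every weight with bounded support is transcendental. Indeed, its transform is entire. An entire algebraic function has polynomial growth and is therefore a polynomial, but no nonzero polynomial tends to zero at $-\infty$. Thus, results on transcendental weights apply to $\Phi_T$ for every $T\in(0,\infty)$. In contrast, $w\equiv1$ gives $f_w(z)=-1/z$.

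### B. Joint Informativity for Gramians

As in [6], the system is $\dot x=Ax$ with $A$ unknown. The dataset $\mathcal D$ is a noise-free state trajectory on a time interval of positive length, starting from $x_0$. Let the columns of $X_0$ span the observed states, and set $r:=\operatorname{rank}X_0$. The case $x_0=0$, in which $r=0$, represents the absence of data.

The space $\operatorname{Im}(X_0)$ contains $\dot x(t)$, so it is $A$-invariant. A matrix $\tilde A$ generates the observed trajectory exactly when $\tilde Ax(t)=Ax(t)$ along it. The data-consistent set is therefore

$$\mathbf\Sigma_{\mathcal D}=\{\tilde A\in\mathbb R^{n\times n}\mid(\tilde A-A)X_0=0\}.$$

Prior knowledge is a set $\mathbf\Sigma_{\rm pk}\subseteq\mathbf A_w$ containing $A$. We write

$$\mathbf\Sigma:=\mathbf\Sigma_{\mathcal D}\cap\mathbf\Sigma_{\rm pk},\qquad d:=\dim\operatorname{aff}(\mathbf\Sigma).$$

We call $d$ the *number of unidentified parameters*. The system is identified if and only if $d=0$. The following definition adapts that of [6].

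**Definition 2.** The pair $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is *jointly informative for $\Phi_w$* if $\Phi_w(\cdot,Q)$ is constant on $\mathbf\Sigma$.

A lower bound requires some restriction on the prior, since an arbitrary prior could simply prescribe the Gramian. Our main restriction is the following.

**Assumption 1.** $\mathbf\Sigma_{\rm pk}$ is the intersection of a convex set and an open set.

This covers known entries, linear relations, parameter intervals, and linear matrix inequalities, together with open conditions such as stability. The relative interior of a convex set is dense in that set. Hence Assumption 1 implies that $\mathbf\Sigma$ has nonempty interior in $\operatorname{aff}(\mathbf\Sigma)$.

Our benchmark is the infinite-horizon case, which follows from the classical parametrization of matrices with a given Lyapunov solution [14].

**Proposition 1.** Let $A$ be Hurwitz and $(A,Q)$ controllable. Every pair that is jointly informative for $\Phi_\infty$ satisfies $d\le\binom{n-r}{2}$. For every dataset, some prior satisfying Assumption 1 gives a jointly informative pair attaining this bound.

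*Proof.* Let $P=\Phi_\infty(A,Q)\succ0$. A Hurwitz matrix $\tilde A$ has Gramian $P$ if and only if $(\tilde A-A)P$ is skew-symmetric. Thus, the data-consistent systems with Gramian $P$ are the Hurwitz elements of

$$A+\{SP^{-1}\mid S=-S^\top,\ SP^{-1}X_0=0\}.$$

This affine space has dimension $\binom{n-r}{2}$. Its Hurwitz elements form a nonempty relatively open subset, which can be taken as the prior. ∎

**Example 1.** Let

$$A(\alpha)=\begin{bmatrix}-1&-2&0\\0&-1&-\alpha\\0&\alpha&0\end{bmatrix},\qquad Q=bb^\top,\qquad b=\sqrt2\begin{bmatrix}1\\1\\0\end{bmatrix}.$$

Suppose that the state matrix is known to be Hurwitz and to share its last two columns with $A(\alpha)$ for some $\alpha\in[1,2]$. Observing $x(t)=e^{-t}e_1$ gives $\mathbf\Sigma=\{A(\alpha)\mid\alpha\in[1,2]\}$. Since $A(\alpha)+A(\alpha)^\top=-Q$, the pair determines $\Phi_\infty=I_3$. It does not even determine the poles of the system.

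We address the following problems for transcendental weights under Assumption 1.

**Problem 1.** Characterize the pairs that are jointly informative for $\Phi_w$.

**Problem 2.** For controllable $(A,Q)$, find the largest $d$ among such pairs in terms of $n$, $m$, and $r$.

## III. INFORMATIVITY ANALYSIS

### A. A Common Annihilating Polynomial

We first show that a semialgebraic family with a common Gramian can excite only finitely many modes. We use two standard facts [15, Thm. 2.2.1, Props. 2.9.10 and 8.1.8]:

- A projection of a semialgebraic set is semialgebraic.
- An infinite semialgebraic set contains an injective arc whose coordinates are real analytic algebraic functions on an interval.

**Lemma 1.** Let $w$ be transcendental, and let $\Phi_w(\cdot,Q)$ be constant on a semialgebraic set $\mathbf S\subseteq\mathbf A_w$. Then there is a nonzero real polynomial $p$ such that

$$p(L_{\tilde A})(Q)=0\quad\text{for all }\tilde A\in\mathbf S. \tag{2}$$

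*Proof.* Let $G$ be the common value. For $\tilde A\in\mathbf S$, let $\mu_{\tilde A}$ be the monic polynomial of least degree with $\mu_{\tilde A}(L_{\tilde A})(Q)=0$. It is real and has degree at most $n^2$.

Let $\mathbf Z\subseteq\mathbb C^2$ consist of the pairs $(z,y)$ for which some $\tilde A\in\mathbf S$ and some linear functional $\ell$ on $\mathbb C^{n\times n}$ satisfy

$$\ell\big(L_{\tilde A}^j(Q)\big)=z^j\quad(j=0,\dots,n^2),\qquad \ell(G)=y. \tag{3}$$

The set $\mathbf Z$ is semialgebraic. Every root $z$ of every $\mu_{\tilde A}$ occurs as a first coordinate in $\mathbf Z$. Indeed, the functional $q(L_{\tilde A})(Q)\mapsto q(z)$, where $q$ ranges over complex polynomials, is well defined and extends to $\mathbb C^{n\times n}$.

Conversely, (3) implies $\mu_{\tilde A}(z)=0$. Thus $z$ is an eigenvalue of $L_{\tilde A}$, and $\operatorname{Re}z<\sigma_w$. Division by $\mu_{\tilde A}$ extends the first relation in (3) to all $j\ge0$, so $\ell(e^{tL_{\tilde A}}(Q))=e^{zt}$. Integration against $w$ gives $y=f_w(z)$. Hence $\mathbf Z$ lies in the graph of $f_w$.

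Suppose that $\mathbf Z$ is infinite. It then contains an injective analytic algebraic arc $(z(\tau),y(\tau))$. The function $z$ is nonconstant, because it determines $y$. Both functions are algebraic over $\mathbb C(\tau)$, which has transcendence degree one. Consequently $F(z(\tau),y(\tau))\equiv0$ for some nonzero polynomial $F$. The identity theorem gives $F(z,f_w(z))\equiv0$, a contradiction.

Thus $\mathbf Z$ is finite, and only finitely many polynomials $\mu_{\tilde A}$ occur. Their product satisfies (2). ∎

### B. Necessary and Sufficient Condition for Informativity

Following [6], write

$$\operatorname{aff}(\mathbf\Sigma)=A_0+\operatorname{span}\{A_1,\dots,A_d\},\qquad L_0:=L_{A_0},$$

$$\mathcal K:=\{P\in\mathbb R^{n\times n}\mid L_{A_i}(P)=0\ \ (i=1,\dots,d)\}.$$

By [6, Thm. 1], joint informativity for the Lyapunov equation is equivalent to $Q\in L_0(\mathcal K)$. The solution to Problem 1 is as follows.

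**Theorem 1.** Let $w$ be transcendental and $Q\succeq0$, and suppose that Assumption 1 holds. The following statements are equivalent.

(i) $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is jointly informative for $\Phi_w$.

(ii) $L_0^j(Q)\in\mathcal K$ for $j=0,1,\dots,\frac{n(n+1)}2-1$.

(iii) $e^{\tilde At}Qe^{\tilde A^\top t}=e^{A_0t}Qe^{A_0^\top t}$ for all $\tilde A\in\operatorname{aff}(\mathbf\Sigma)$ and $t\in\mathbb R$.

*Proof.* *(ii) ⇒ (iii).* The operator $L_0$ preserves the space of symmetric matrices, which has dimension $n(n+1)/2$. By the Cayley–Hamilton theorem, (ii) extends to all $j\ge0$. For $\tilde A\in\operatorname{aff}(\mathbf\Sigma)$, the operators $L_{\tilde A}$ and $L_0$ agree on $\mathcal K$. Induction gives

$$L_{\tilde A}^j(Q)=L_0^j(Q)\qquad(j\ge0), \tag{4}$$

and summing the exponential series yields (iii).

*(iii) ⇒ (ii).* Differentiation at $t=0$ gives (4). Its instances $j$ and $j+1$ for $\tilde A=A_0+A_i$ imply $L_{A_i}(L_0^j(Q))=0$.

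*(iii) ⇒ (i).* Integrate against $w$.

*(i) ⇒ (iii).* Choose $\bar A$ in the interior of $\mathbf\Sigma$ relative to its affine hull, and let $M\in\operatorname{span}\{A_1,\dots,A_d\}$. It suffices to show that

$$Y(t,s):=e^{(\bar A+sM)t}\,Q\,e^{(\bar A+sM)^\top t}$$

does not depend on $s\in\mathbb R$.

For some $\epsilon>0$, the segment $\{\bar A+sM\mid |s|\le\epsilon\}$ lies in $\mathbf\Sigma$. Lemma 1 provides $p$ with $p(L_{\bar A+sM})(Q)=0$ on this segment. This identity is polynomial in $s$, so it holds for all real $s$. Hence $p(\partial_t)Y=0$, and

$$Y(t,s)=\sum_{j<\deg p}\varphi_j(t)\,L_{\bar A+sM}^j(Q),$$

where the $\varphi_j$ are the fundamental solutions of the scalar equation $p(\partial_t)\varphi=0$. We can therefore write

$$Y(t,s)=\sum_{k=0}^{\kappa}s^kY_k(t),$$

with real analytic coefficients and $Y_\kappa\not\equiv0$.

Suppose that $\kappa\ge1$. Since $Y(t,s)\succeq0$ for all real $s$,

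$$Y_\kappa(t)=\lim_{s\to+\infty}s^{-\kappa}Y(t,s)\succeq0 .$$

Taking a divided difference at distinct points $s_0,\dots,s_\kappa\in[-\epsilon,\epsilon]$ gives $Y_\kappa(t)=\sum_ic_iY(t,s_i)$, with constants satisfying $\sum_ic_i=0$. By (i),

$$\int_0^\infty w(t)Y_\kappa(t)\,dt=\sum_ic_i\,\Phi_w(\bar A+s_iM,Q)=0 .$$

Thus $Y_\kappa$ vanishes almost everywhere on $\{w>0\}$, and hence identically. This contradiction proves $\kappa=0$. ∎

Condition (ii) does not involve $w$. Under Assumption 1, a pair that determines $\Phi_T$ for one finite $T>0$ therefore determines it for every $T$. By (iii), its value can be computed as $\Phi_T(A_0,Q)$.

**Example 2.** In Example 1, we may take $A_1=e_3e_2^\top-e_2e_3^\top$. Then $L_{A_1}(Q)=\sqrt2\,(e_3b^\top+be_3^\top)\ne0$, so (ii) fails at $j=0$. The pair determines $\Phi_\infty$, but it determines $\Phi_T$ for no $T\in(0,\infty)$.

We make two remarks on Theorem 1.

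First, the distinction between the horizons does not arise without prior knowledge, or in the special case treated in [6, Thm. 3]. There, $\mathcal K=\{ZWZ^\top\mid W\text{ arbitrary}\}$ for a fixed matrix $Z$. For Hurwitz systems, both notions of informativity then say that $\operatorname{Im}(Z)$ contains the reachable subspace. The distinction appears with the general priors admitted in [6].

Second, semidefiniteness of $Q$ cannot be dropped. Take

$$\tilde A(s)=s\,e_1e_2^\top+e_3e_2^\top-e_2e_3^\top,\qquad Q=e_1e_2^\top+e_2e_1^\top.$$

The only entry of $\Phi_T(\tilde A(s),Q)$ that can depend on $s$ is the $(1,1)$ entry, which equals $2s(1-\cos T)$. Informativity then depends on $T$.

### C. Sharp Bound on the Unidentified Parameters

The next theorem solves Problem 2 for every nonzero trajectory and gives a bound in the absence of data.

**Theorem 2.** Let $w$ be transcendental. Suppose that Assumption 1 holds, $(A,Q)$ is controllable, and $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is jointly informative for $\Phi_w$. Then

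$$d\le\binom m2\quad\text{if } r=0,\qquad\qquad d\le\binom{\min\{m-1,\ n-r\}}{2}\quad\text{if } r\ge1. \tag{5}$$

Moreover, the following statements hold.

(i) The second bound is attained by some system, dataset, and affine prior for all $1\le m,r\le n$. The first is attained whenever $m$ divides $n$.

(ii) For each $Q$ there is a Lebesgue null set of matrices, independent of the weight, data, and prior, such that the hypotheses imply $d=0$ whenever $A$ lies outside this set.

*Proof of (5).* After a change of state coordinates, we may assume that $\Phi_w(A,Q)=I_n$. Put $Y(t):=e^{At}Qe^{A^\top t}$, and define the vector space

$$\mathbf V:=\{M\in\mathbb R^{n\times n}\mid MX_0=0,\ \ L_M(Y(t))=0\ \text{ for all }t\in\mathbb R\}.$$

Differentiating Theorem 1(iii) shows that $A_1,\dots,A_d\in\mathbf V$. It suffices to bound $\dim\mathbf V$.

Integrating $L_M(Y(t))=0$ against $w$ gives $M+M^\top=0$. Thus, every $M\in\mathbf V$ is skew-symmetric and commutes with every $Y(t)$, including $Y(0)=Q$. Let

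$$\mathbf F:=\bigcap_{M\in\mathbf V}\operatorname{Ker}(M),\qquad\text{so that}\qquad \mathbf F^\perp=\sum_{M\in\mathbf V}\operatorname{Im}(M).$$

Set $\mathbf B:=Q\mathbf F^\perp$. We establish three facts.

*(a) Both $\mathbf F$ and $\mathbf F^\perp$ are invariant under $Q$ and $A$.* Invariance under $Q$ follows from commutation. For $M\in\mathbf V$ and $\tau\in\mathbb R$, let $M_\tau:=e^{-A\tau}Me^{A\tau}$. Then

$$L_{M_\tau}(Y(t))=e^{-A\tau}\,L_M(Y(t+\tau))\,e^{-A^\top\tau}=0.$$

Also $M_\tau X_0=0$, since $\operatorname{Im}(X_0)$ is $A$-invariant. Hence $M_\tau\in\mathbf V$. Both subspaces are therefore invariant under every $e^{A\tau}$, and so under $A$.

*(b) We have $\dim\mathbf B\le\min\{m,n-r\}$, and $\dim\mathbf B\le m-1$ if $r\ge1$.* The first claim follows from $\operatorname{Im}(X_0)\subseteq\mathbf F$ and $\operatorname{Im}(Q)=Q\mathbf F\oplus\mathbf B$. If $r\ge1$, then $\mathbf F^\perp$ is a proper $A$-invariant subspace. By controllability it cannot contain $\operatorname{Im}(Q)$, so $Q\mathbf F\ne\{0\}$.

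*(c) If $M\in\mathbf V$ vanishes on $\mathbf B$, then $M=0$.* Such an $M$ also vanishes on $Q\mathbf F\subseteq\mathbf F$, so $MQ=0$. Let $\Pi(t)$ be the orthogonal projector onto $\operatorname{Im}(Y(t))=e^{At}\operatorname{Im}(Q)$. It is continuous in $t$. It commutes with $M$, being a polynomial in $Y(t)$.

Thus $M\Pi(t)$ is skew-symmetric, with eigenvalues in the finite set $\Lambda(M)\cup\{0\}$. The continuous function $\|M\Pi(t)\|$ takes only finitely many values and vanishes at $t=0$. It is therefore identically zero. Hence $Me^{At}Q\equiv0$, and controllability gives $M=0$.

Each $M\in\mathbf V$ maps $\mathbf B$ into itself, because $MQ\mathbf F^\perp=QM\mathbf F^\perp\subseteq\mathbf B$. By (c), restriction embeds $\mathbf V$ in the skew-symmetric operators on $\mathbf B$. So $\dim\mathbf V\le\binom{\dim\mathbf B}{2}$, and (b) gives (5).

*Proof of (i).* Let $\Delta_q:=\operatorname{diag}(-1,\dots,-q)$. Choose $c$ large enough that the priors below lie in $\mathbf A_w$, and let $A$ be any of their elements.

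For $r\ge1$, put $k:=\min\{m-1,n-r\}$. Choose $Q_1\succeq0$ of size $n-k$ and rank $m-k\ge1$ whose image contains the all-ones vector $\mathbf 1$. Set

$$\mathbf\Sigma_{\rm pk}=\{\operatorname{diag}(\Delta_{n-k},\Omega)-cI_n\mid\Omega=-\Omega^\top\in\mathbb R^{k\times k}\},\qquad Q=\operatorname{diag}(Q_1,I_k),$$

and $x_0=e_1+\dots+e_r$. All these systems are controllable and generate the same trajectory, which has rank $r$. The integrand in (1) does not depend on $\Omega$. Thus, the pair is jointly informative with $d=\binom k2$.

For $r=0$ and $n=qm$, take

$$\mathbf\Sigma_{\rm pk}=\{\Delta_q\otimes I_m+I_q\otimes\Omega-cI_n\mid\Omega=-\Omega^\top\in\mathbb R^{m\times m}\},\qquad Q=\mathbf 1\mathbf 1^\top\otimes I_m .$$

Again the systems are controllable and the integrand does not depend on $\Omega$. Here $d=\binom m2$.

*Proof of (ii).* Let $\delta(A)$ be the determinant of the $n(n+1)/2$ matrices $L_A^j(Q)$, $0\le j<n(n+1)/2$, expressed in a fixed basis of the symmetric matrices. We show that the polynomial $\delta$ is nonzero.

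Choose a basis $u_1,\dots,u_n$ of vectors close to some $u$ with $u^\top Qu>0$, so that all $u_i^\top Qu_l$ are nonzero. Define $\hat A$ by $u_i^\top\hat A=2^iu_i^\top$. Then

$$u_i^\top L_{\hat A}^j(Q)\,u_l=(2^i+2^l)^j\,u_i^\top Qu_l .$$

The numbers $2^i+2^l$, $i\le l$, are distinct. The Vandermonde determinant gives $\delta(\hat A)\ne0$, so $\{\delta=0\}$ is a null set.

If $\delta(A)\ne0$, Theorem 1 with $A_0=A$ shows that each $L_{A_i}$ annihilates all symmetric matrices. In particular, $(A_ix)x^\top+x(A_ix)^\top=0$ for every $x$. This forces $A_i=0$, so $d=0$. ∎

**Corollary 1.** Suppose that Assumption 1 holds and $(A,Q)$ is controllable. If $m=1$, or if $m=2$ and $x_0\neq0$, then for every finite $T>0$ the pair is jointly informative for $\Phi_T$ if and only if $\mathbf\Sigma=\{A\}$.

The bound (5) holds even for a prior tailored to the true system. The same freedom leaves $\binom{n-r}{2}$ parameters unidentified for *every* stable controllable system on the infinite horizon, by Proposition 1.

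### D. Single-Input Systems

We now relax convexity and exactness, one at a time, for $Q=bb^\top$. For priors described by polynomial constraints, joint informativity still forces identification up to coordinate changes and finitely many alternatives.

**Theorem 3.** Let $w$ be transcendental, $Q=bb^\top$, $(A,b)$ controllable, and $\mathbf\Sigma_{\rm pk}$ semialgebraic. Suppose that the pair is jointly informative for $\Phi_w$, with common value $G$. Then there are finitely many $\bar A_1,\dots,\bar A_q\in\mathbf\Sigma$ such that every element of $\mathbf\Sigma$ has the form

$$U\bar A_iU^{-1},\qquad Ub=b,\qquad UGU^\top=G .$$

*Proof.* Since $G\succ0$, every $(\tilde A,b)$ with $\tilde A\in\mathbf\Sigma$ is controllable. Let $p$ be given by Lemma 1 for $\mathbf S=\mathbf\Sigma$. If $u^\top\tilde A=\lambda u^\top$ with $0\ne u\in\mathbb C^n$, then $u^\top b\ne0$ and

$$0=u^\top p(L_{\tilde A})(Q)\,u=p(2\lambda)\,(u^\top b)^2 .$$

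Thus, only finitely many characteristic polynomials occur in $\mathbf\Sigma$. Choose one representative $\bar A_i$ for each. Controllable single-input pairs with the same characteristic polynomial are similar, so $\tilde A=U\bar A_iU^{-1}$ with $Ub=b$. Equation (1) then gives $G=UGU^\top$. ∎

Both ambiguities occur. Every such $U$ preserves the Gramian. Also, for $b=e_1\in\mathbb R^2$, the matrices $\frac{2\pi k}{T}(e_2e_1^\top-e_1e_2^\top)$, $k=1,2,\dots$, have different spectra and the common Gramian $\Phi_T=\frac T2I_2$. The full infinite family shows that semialgebraicity cannot be omitted. Example 1 shows that the conclusion fails for $\Phi_\infty$.

The approximate version of Corollary 1 rests on the following lemma.

**Lemma 2.** Let $T\in(0,\infty)$, let $(\tilde A,b)$ be controllable, and let $0\ne M\in\mathbb R^{n\times n}$. Then $\Phi_T(\tilde A+sM,bb^\top)-\Phi_T(\tilde A,bb^\top)$ vanishes at $s=0$ to order at most $4n-2$.

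*Proof.* See the Appendix. ∎

**Theorem 4.** Let $T\in(0,\infty)$ and $b\in\mathbb R^n$. Let $\mathbf E$ be a compact set of matrices $\tilde A$ for which $(\tilde A,b)$ is controllable. There is $c=c(T,b,\mathbf E)>0$ such that every convex set $\mathbf S\subseteq\mathbb R^{n\times n}$ meeting $\mathbf E$ satisfies

$$\operatorname{diam}\Phi_T(\mathbf S,bb^\top)\ \ge\ c\,\min\{1,\operatorname{diam}\mathbf S\}^{4n-2}. \tag{6}$$

*Proof.* Put $\kappa:=4n-2$. For $\tilde A\in\mathbf E$, $\|M\|=1$, and $s\in[0,1]$, write

$$\Phi_T(\tilde A+sM,bb^\top)-\Phi_T(\tilde A,bb^\top)=\sum_{j=1}^{\kappa}C_js^j+\rho(s).$$

The $C_j$ are continuous in $(\tilde A,M)$. By Lemma 2 and compactness, $\max_j\|C_j\|\ge c_1$ and $\|\rho(s)\|\le c_2s^{\kappa+1}$, with uniform positive constants. Equivalence of norms on polynomials of degree at most $\kappa$ gives $c_3>0$ such that, for $0<\eta\le1$,

$$\max_{0\le s\le\eta}\Big\|\sum_{j=1}^\kappa C_js^j\Big\|\ge c_3\max_j\|C_j\|\eta^j\ge c_1c_3\eta^\kappa .$$

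Let $\eta_0:=\min\{1,c_1c_3/(2c_2)\}$. Along any segment of length $\eta\le\eta_0$ starting in $\mathbf E$, the Gramian varies by at least $c_1c_3\eta^\kappa/2$. By convexity, $\mathbf S$ contains such a segment with $\eta=\min\{\eta_0,\frac13\operatorname{diam}\mathbf S\}$. This proves (6). ∎

Theorem 4 applies to any convex uncertainty set, including one obtained from noisy data. The worst-case error of a Gramian estimate is at least half the left-hand side of (6). Hence, for $A\in\mathbf E$, certifying $\Phi_T$ to a small accuracy $\varepsilon$ also identifies $A$ to accuracy $O(\varepsilon^{1/(4n-2)})$.

We do not claim that the exponent $4n-2$ is optimal. For $n\ge2$ it cannot be lowered below $2$, because $n^2>n(n+1)/2$ forces the derivative of $\Phi_T(\cdot,bb^\top)$ to have a kernel.

### E. Scope of the Affine Hull Principle

The characterization in [6] applies to arbitrary priors because of the affine hull principle. Our last result identifies all weights, transcendental or not, for which this principle holds.

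**Theorem 5.** Let $n\ge2$, and let $w$ be any weight. The following statements are equivalent.

(i) For every $Q\succeq0$ and $\mathbf S\subseteq\mathbf A_w$, if $\Phi_w(\cdot,Q)$ is constant on $\mathbf S$, then it is constant on $\operatorname{aff}(\mathbf S)\cap\mathbf A_w$.

(ii) Statement (i) holds for rank-one $Q$ and two-element sets $\mathbf S$.

(iii) $w(t)=ce^{-\gamma t}$ almost everywhere, for some $c>0$ and $\gamma\in\mathbb R$.

*Proof.* Under (iii), $\Phi_w(\tilde A,Q)$ is the unique solution of $L_{\tilde A}(P)-\gamma P=-cQ$. For fixed $P$, this equation is affine in $\tilde A$, which gives (i) as in [6, Lemma 1]. Clearly, (i) implies (ii).

Assume (ii). Appending a fixed admissible diagonal block to the state matrices, and a zero block to $Q$, shows that (ii) also holds for $n=2$.

Choose a controllable pair $(\bar A,b)$ of order two such that $\bar A=[a_{ij}]\in\mathbf A_w$ has distinct real eigenvalues. Choose coordinates in which $\Phi_w(\bar A,bb^\top)=I_2$ and $b=\beta e_1$. Controllability gives $a_{21}\ne0$. Define

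$$\bar A(s):=\begin{bmatrix}a_{11}&sa_{12}\\ sa_{21}&a_{22}\end{bmatrix},\qquad D_s:=\operatorname{diag}(1,s).$$

Since $\bar A(-1)=D_{-1}\bar AD_{-1}$ and $D_{-1}b=b$, both $\bar A(1)$ and $\bar A(-1)$ have Gramian $I_2$. By (ii),

$$\Phi_w(\bar A(s),bb^\top)=I_2\quad\text{for all $s$ near }1. \tag{7}$$

If $a_{12}=0$, then $\bar A(s)=D_s\bar AD_s^{-1}$ has Gramian $D_s^2$, contradicting (7). Thus $a_{12}a_{21}\ne0$.

For $s$ near $1$, let $\lambda=\lambda(s)$ be a continuous real eigenvalue of $\bar A(s)$. The relation $(\lambda-a_{11})(\lambda-a_{22})=s^2a_{12}a_{21}$ shows that $\lambda$ is nonconstant. A corresponding left eigenvector is $u=[1\ \ y]^\top$, where

$$y=\frac{\lambda-a_{11}}{sa_{21}}=\frac{sa_{12}}{\lambda-a_{22}} .$$

Multiplying (7) by $u^\top$ and $u$ gives

$$\beta^2f_w(2\lambda)=1+y^2=1+\frac{a_{12}(\lambda-a_{11})}{a_{21}(\lambda-a_{22})}.$$

By the identity theorem, $f_w(z)=c_0+c/(\gamma-z)$ throughout its domain, with $\gamma=2a_{22}$ and real constants $c_0,c$. The decay of $f_w$ at $-\infty$ gives $c_0=0$, and its positivity gives $c>0$. Uniqueness of the Laplace transform yields (iii). ∎

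## IV. CONCLUSIONS AND FUTURE WORK

For convex prior knowledge and $Q\succeq0$, we characterized joint informativity for finite-horizon Gramians by a horizon-independent algebraic condition. For controllable systems, we obtained a sharp bound on the number of unidentified parameters. The quadratic advantage over identification available for Lyapunov equations shrinks to a quantity bounded by $\binom m2$, and it disappears for one input. For $n\ge2$, the affine hull principle of [6] extends to exactly the exponential weights.

Two questions remain open. The first is the optimal exponent in Theorem 4. The second is the analogue of Theorem 2 for nonexponential weights with algebraic transforms, such as $w(t)=t^k$ with $k$ a positive integer. These weights are covered by Theorem 5 but not by Lemma 1.

## APPENDIX

### A. Proof of Lemma 2

We use three standard facts [16]:

- The normalization of an irreducible projective plane curve of degree $\nu$ is a compact Riemann surface whose genus $g$ satisfies $2g-2\le\nu(\nu-3)$.
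- On such a surface, a nonzero meromorphic function has as many zeros as poles, counted with multiplicity.
- For a nonzero meromorphic differential, the number of zeros minus the number of poles is $2g-2$.

For $s\in\mathbb C$, put $A(s):=\tilde A+sM$ and $W(s):=\Phi_T(A(s),bb^\top)$, and let $G:=W(0)$. Suppose that $W(s)=G+O(s^k)$ with $k\ge1$. We show that $k\le4n-2$. Let $\chi(\lambda,s):=\det(\lambda I_n-A(s))$.

*Case 1: $\chi$ does not depend on $s$.* By the Cayley–Hamilton theorem, $e^{A(s)t}$ is a polynomial in $s$ of degree at most $n-1$. Hence $W$ is a polynomial of degree at most $2n-2$. It is nonconstant by Theorem 2, applied with $x_0=0$ and the real line $\{A(s)\}$ as the prior. Thus $k\le2n-2$.

*Case 2: $\chi$ depends on $s$.* Choose an irreducible factor of $\chi$ that is monic in $\lambda$ and depends on $s$. Let $\nu\le n$ be its degree in $\lambda$. The total degree of $\chi$ equals its degree in $\lambda$, so the same holds for each factor.

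Let $\Gamma$ be the normalization of the projective curve defined by this factor. Both $s$ and $\lambda$ are nonconstant meromorphic functions on $\Gamma$. The polar divisor $D$ of $s$ has degree $\nu$. Since $|\lambda|\le\|\tilde A\|+|s|\,\|M\|$, the polar divisor of $\lambda$ is at most $D$.

Over the function field of $\Gamma$, the matrix $\lambda I_n-A(s)$ is singular. By Cramer's rule, it has a nonzero left null vector $u$ whose entries are zero or signed minors of order at most $n-1$. Define

$$\beta:=u^\top b,\qquad \zeta:=u^\top\big(L_{A(s)}(G)+bb^\top\big)u .$$

Their polar divisors are at most $(n-1)D$ and $(2n-1)D$, respectively.

Let $\pi\in\Gamma$ be a zero of $s$, of multiplicity $o_\pi$. Rescale $u$ locally so that it is holomorphic and nonzero at $\pi$. Its value there is a left eigenvector of $\tilde A$, so $u(\pi)^\top b\ne0$ by controllability. Hence $\beta\not\equiv0$, and $R:=\zeta/\beta^2$ is a meromorphic function unaffected by the rescaling.

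Integrating the time derivative of the integrand of $W(s)$ gives

$$L_{A(s)}(W(s))+bb^\top=e^{A(s)T}bb^\top e^{A(s)^\top T}.$$

Multiplying by $u^\top$ and $u$, and using $W(s)=G+O(s^k)$, we obtain

$$Re^{-2T\lambda}=1+O(s^k)\quad\text{near }\pi. \tag{8}$$

In particular, $R\not\equiv0$. Consider the meromorphic differential

$$\theta:=\frac{dR}{R}-2T\,d\lambda .$$

It is nonzero, because $d\lambda$ has a pole of order at least two, whereas $dR/R$ has only simple poles.

By (8), $\theta$ vanishes at $\pi$ to order at least $ko_\pi-1\ge(k-1)o_\pi$. Since $\sum_\pi o_\pi=\nu$, it has at least $(k-1)\nu$ zeros.

Outside the support of $D$, the poles of $\theta$ are simple and lie at zeros of $\beta$ or $\zeta$. There are at most $(3n-2)\nu$ such points. On the support of $D$, its poles have total order at most $2\nu$. Therefore

$$(k-1)\nu\le 2g-2+3n\nu\le\nu(\nu-3)+3n\nu .$$

This gives $k\le3n+\nu-2\le4n-2$. ∎
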